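# Rank One or Almost Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a system of linear equations in a symmetric $n\times n$ matrix has a positive semidefinite solution of rank one. We prove that, unless NP = ZPP, no polynomial time algorithm finds an exact positive semidefinite solution of rank below $n-n^{1/2+\epsilon}$, for any fixed $\epsilon>0$. Hence the Barvinok–Pataki rank bound $\sqrt{2K}$ for $K$ equations is computationally optimal, including its leading constant, even when a rank one solution exists. The same limit applies to consistent hypotheses for the Close to Subspace problem with linear side constraints. For matrices that need not be semidefinite, we obtain the same lower bound when the promised solution has rank at most $n^\epsilon$.

## 1. Introduction

Suppose that some data is explained by a single hidden direction in $\mathbb R^n$, and that we must produce a positive semidefinite matrix that fits the data and obeys some linear side constraints. Convex optimization supplies such a matrix, typically of high rank. How much of that rank can an efficient algorithm remove?

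The question comes from Warmuth (2007). He showed that, with linear side constraints, it is NP-hard to match the rank of a hidden subspace. His Symmetric Matrix Winnow algorithm avoids the difficulty by keeping a hypothesis of full rank. This leaves open all ranks between that of the target and $n$. We show that almost none of this range is accessible. Unless NP = ZPP, a polynomial time algorithm cannot remove more than $n^{1/2+\epsilon}$ of the $n$ dimensions. This holds even if the target has rank one and a positive definite solution is supplied with the input.

The result determines the approximability of semidefinite rank minimization to first order. Any solution is an $n$-approximation, and no ratio $(1-\delta)n$ with fixed $\delta>0$ is achievable. In terms of the number $K$ of equations, the classical guarantee is rank $\sqrt{2K}$, and we exclude rank $\sqrt{2K}-K^{1/4+\epsilon}$. These statements concern exact solutions of equations whose coefficients have polynomially many bits. The reduction is randomized, with one-sided error.

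The proof has two steps. We first encode an NP-complete problem in a space of moment matrices. The dimension of this space is only slightly larger than the rank that a false solution must have. We then compress the matrices at random until that rank fills nearly all the remaining coordinates. The difficulty is that an indefinite matrix can become semidefinite when compressed. We show that compression hides few negative eigenvalues of a low rank matrix, and that the encoding tolerates this many.

Along the way we show that, if the side constraints may involve auxiliary semidefinite variables, then it is NP-hard to find even a singular nonzero solution. The last technical section drops positivity. There a different encoding gives a gap of $n^\epsilon$ versus $n-n^{1/2+\epsilon}$ for arbitrary real or complex matrices.

### 1.1. Related Work

Barvinok (1995) and Pataki (1998) showed that $K$ equations with a positive semidefinite solution have one whose rank $r$ satisfies $r(r+1)/2\le K$. This bound sets the width of the factorization method of Burer and Monteiro (2003). Waldspurger and Waters (2020) showed that essentially this width is needed to exclude spurious local solutions of that method. Our lower bound applies to every polynomial time algorithm.

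Earlier inapproximability results have much smaller gaps. Rank minimization inherits the hardness of sparse linear systems (Amaldi & Kann, 1998) through diagonal matrices. For the special case of semidefinite matrix completion, Hardt et al. (2014) obtained a factor of two, and Chawin and Haviv (2025) prove a gap of $d$ versus $2^{(1-o(1))d/2}$ for large constant $d$. Over fixed finite fields of characteristic two, Guruswami et al. (2026) separate rank one from rank $n^{\Omega(1/\log\log n)}$, assuming that NP has no subexponential algorithms. We know of no earlier result that excludes rank $\delta n$, for a fixed $\delta>0$, under a rank one promise.

Several ingredients have precedents. Lemmas 1 and 2 are versions of classical facts about Hankel matrices (see Gantmacher, 1959). Guruswami et al. (2026) also use moment matrices. Recovering a short list of points from power sums underlies recent hardness results for lattice problems (see Hair & Sahai, 2026; Kudria & Luo, 2026, and their references). Lemma 3 adapts the device of Pardalos and Vavasis (1991) and Matsui (1996), in which geometric weights and pairwise products force integrality. Lemma 5 is a dimension count in the spirit of rank condensers (Forbes & Guruswami, 2015).

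## 2. Notation and Some Facts about Sequences

A *dyad* is a nonzero matrix $vv^\top$. For a real symmetric $M$, let $n_+(M)$ and $n_-(M)$ count its positive and negative eigenvalues. Neither count increases when $M$ is replaced by $TMT^\top$ with $T$ real. In particular, neither increases on passing to a principal submatrix.

We identify a sequence $g(0),g(1),\dots$ with the linear functional $\ell$ on polynomials given by $\ell(x^j)=g(j)$. Its *order* is the least degree of a nonzero polynomial $p$ such that $\ell$ vanishes on all multiples of $p$. Equivalently, it is the length of the shortest linear recurrence for $g$. Order is subadditive. A sequence of order at most $\rho$ whose first $\rho$ terms vanish is zero.

By the Chinese remainder theorem, a functional of finite order has a unique expansion
$$\ell(f)=\sum_\lambda\ \sum_{u<\nu_\lambda}a_{\lambda,u}\,f^{(u)}(\lambda),$$
where $\lambda$ ranges over the complex roots of the minimal $p$ and $\nu_\lambda$ is the multiplicity of $\lambda$. We call $\lambda$ a *node* and $a_{\lambda,0}$ its *mass*. Other points have mass zero. A node of a real sequence is *good* if it is real and has multiplicity one and positive mass.

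**Lemma 1.** *Suppose that the first $\rho+1$ columns of the real Hankel matrix $(h(j+j'))_{0\le j,j'\le k}$ are dependent. Then some real sequence of order at most $\rho$ agrees with $h$ on $0,\dots,k$.*

*Proof.* The dependence gives a monic polynomial $\sum_t p_tx^t$ of degree $d\le\rho$ with $\sum_t p_th(j+t)=0$ for $0\le j\le k$. Continue the first $d$ terms of $h$ by this recurrence. □

**Lemma 2.** *Let $g$ be a real sequence of order at most $\rho$. If $(g(j+j'))_{0\le j,j'<\rho}$ has at most $c$ negative eigenvalues, then the nodes that are not good have total multiplicity at most $3c$.*

*Proof.* Let $p$ be the minimal polynomial, and consider the form $\ell(f_1f_2)$ on $\mathbb R[x]/(p)$. In the monomial basis it is a principal submatrix of the given matrix. It is nondegenerate, because its radical is an ideal on which $\ell$ vanishes. It splits orthogonally into one summand for each real node and one for each conjugate pair.

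A simple real node with negative mass contributes one negative eigenvalue. At a real node of multiplicity $\nu\ge2$, the form vanishes on the multiples of $(x-\lambda)^{\lceil\nu/2\rceil}$. These form a subspace of dimension $\lfloor\nu/2\rfloor$, so the summand has at least $\lfloor\nu/2\rfloor\ge\nu/3$ negative eigenvalues.

The summand of a conjugate pair of multiplicity $\nu$ has dimension $2\nu$ and is isomorphic to $\mathbb C[x]/(x-\lambda)^\nu$. Multiplication by an element of square $-1$ negates the form, so exactly $\nu$ eigenvalues are negative. □

## 3. Staying Close to a Line

We use the case $r=1$ of Warmuth's problem, with the rank of the output relaxed.

> **Close to Subspace Problem with Output Rank $R$**
>
> *Input:* Examples $(X_t,y_t)$, where $X_t$ is symmetric with eigenvalues in $[0,1]$ and $y_t=\pm1$, together with linear side constraints. A matrix $W$ is *consistent* if it obeys the side constraints, has $\mathrm{tr}(WX_t)\ge\frac12$ when $y_t=1$, and has $\mathrm{tr}(WX_t)=0$ when $y_t=-1$. Some projection of rank one is promised to be consistent.
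>
> *Output:* A consistent rational $W\succeq0$ of rank at most $R$.

Some side constraint is needed for hardness. Without one, take a basis $z_i$ of the common kernel of the negative instances and put $v=\sum_i\theta^iz_i$. For each positive instance, $v^\top X_tv$ is a nonzero polynomial in $\theta$ of degree at most $2n$. A small integer $\theta$ avoids all the roots, and a large multiple of $vv^\top$ is then consistent.

We reduce from Exact Cover, which is NP-complete (Karp, 1972). The input is a 0/1 matrix $A$ with $m$ columns. A *cover* is a vector $b\in\{0,1\}^m$ with $Ab=\mathbf 1$.

Let $I$ consist of the symbol $\emptyset$ and all tuples $(i\alpha,i'\beta)$ with $1\le i,i'\le m$ and $\alpha,\beta\in\{0,1\}$. Put $s=|I|=4m^2+1$, and abbreviate $(i\alpha,i\alpha)$ to $i\alpha$. For a number $\lambda$, consider the following equations in unknowns $(y_\iota)_{\iota\in I}$, for all values of the free indices:
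$$
\begin{aligned}
&y_{i\alpha,i'\beta}=y_{i'\beta,i\alpha},\qquad y_{i\alpha,i'0}+y_{i\alpha,i'1}=y_{i\alpha},\qquad y_{i0}+y_{i1}=y_\emptyset,\\
&\sum_i A_{ei}\,y_{i1}=y_\emptyset,\qquad \sum_{i'}2^{i'}y_{i\alpha,i'1}=\lambda\,y_{i\alpha}.
\end{aligned}\tag{1}
$$
For $b\in\{0,1\}^m$, let $q_\emptyset(b)=1$, and let $q_{i\alpha,i'\beta}(b)$ be the indicator of the event $b_i=\alpha$, $b_{i'}=\beta$. Put $x(b)=\sum_i2^ib_i$. If $b$ is a cover, then $y=q(b)$ solves (1) with $\lambda=x(b)$.

**Lemma 3.** *If (1) has a nonzero nonnegative solution for some real $\lambda$, then there is a cover.*

*Proof.* Every $y_\iota$ is at most $y_\emptyset$, so we may scale to $y_\emptyset=1$. It suffices to show that each $y_{i1}$ is 0 or 1. Otherwise let $i$ be the largest index with $0<y_{i1}<1$.

For $i'>i$, the first line of (1) and nonnegativity give $y_{i\alpha,i'1}=y_{i'1}\,y_{i\alpha}$. They also give $y_{i0,i1}=0$. Put $\lambda'=\lambda-\sum_{i'>i}2^{i'}y_{i'1}$. The last equation of (1) gives $\lambda'\ge2^i$ when $\alpha=1$, and $\lambda'\le\sum_{i'<i}2^{i'}<2^i$ when $\alpha=0$. This is a contradiction. □

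We now remove the nonlinear parameter $\lambda$ by taking moments. Consider real symmetric matrices indexed by $I\times\{0,\dots,k\}$ of the form
$$M_{(\iota,j),(\iota',j')}=h_{\iota\iota'}(j+j').$$
Write $h_\iota=h_{\iota\iota}$, and let $H_\iota$ be the corresponding diagonal Hankel block. The linear space $\mathcal M_k$ consists of those $M$ for which, for every $0\le j<2k$, the equations (1) hold with $y_\iota$ replaced by $h_\iota(j)$ and $\lambda y_\iota$ replaced by $h_\iota(j+1)$.

The dimension of $\mathcal M_k$ is at most $s^2(2k+1)$. It is essential that this is linear in $k$. If $b$ is a cover, then $\mathcal M_k$ contains the dyad of the integer vector
$$u(b)=\big(q_\iota(b)\,x(b)^j\big)_{\iota,j}.$$
The next lemma is a converse that allows some negative eigenvalues.

**Lemma 4.** *Assume that there is no cover. Let $\rho,c\ge0$ be integers with $k\ge s\rho$ and $k\ge12cs$. Suppose that $M\in\mathcal M_k$ and that, for every $\iota$,*

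*(i) the first $\rho+1$ columns of $H_\iota$ are dependent,*

*(ii) $n_-(H_\iota)\le c$, and*

*(iii) the leading $6cs\times6cs$ submatrix of $H_\iota$ is positive semidefinite.*

*Then $h_\iota(j)=0$ for all $\iota$ and all $j\le k$.*

*Proof.* By Lemma 1, $h_\iota$ agrees on $0,\dots,k$ with a real sequence $g_\iota$ of order at most $\rho$. Let $\ell_\iota$ be its functional.

Write an equation of (1) as $\sum_\iota(a_\iota+a'_\iota\lambda)y_\iota=0$. The sequence $\sum_\iota\big(a_\iota g_\iota(j)+a'_\iota g_\iota(j+1)\big)$ has order at most $s\rho\le k$ and vanishes for $j<k$. It is therefore zero, which means that
$$\sum_\iota\ell_\iota\big((a_\iota+a'_\iota x)f\big)=0\quad\text{for every polynomial } f.\tag{2}$$

Call a point *spoiled* if, for some $\iota$, it is a node of $g_\iota$ that is not good. We claim that every node of every $g_\iota$ is spoiled. Suppose that a node $\lambda$ is not. Then $\lambda$ is real, and the masses $y_\iota$ of the sequences at $\lambda$ are nonnegative and not all zero. In (2), choose $f$ with $f(\lambda)=1$ that vanishes to high order at all other nodes. This shows that $y$ solves (1), contrary to Lemma 3.

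Since $2\rho\le k$, the $\rho\times\rho$ Hankel matrix of $g_\iota$ is a principal submatrix of $H_\iota$. By (ii) and Lemma 2, the nodes of $g_\iota$ that are not good have total multiplicity at most $3c$. So there are at most $3cs$ spoiled points. By the claim, each $g_\iota$ has order at most $3c+3cs\le6cs$.

We can now apply Lemma 2 again, with $6cs$ in place of $\rho$. Since $12cs\le k$, the relevant matrix is the one in (iii), which has no negative eigenvalues. Thus no point is spoiled. By the claim there are no nodes, and every $g_\iota$ is zero. □

Warmuth notes that his algorithm accepts general convex side constraints. For these, the case $c=0$ already gives the largest possible gap.

**Theorem 1.** *From $A$ and $n\ge2$ one can construct, deterministically and in time polynomial in $n$ and the size of $A$, a linear space of symmetric matrices with the following property. Let $\mathcal K$ be the cone of leading $n\times n$ submatrices of its positive semidefinite members. If there is a cover, then $\mathcal K$ contains a dyad. Otherwise every nonzero member of $\mathcal K$ has rank $n$.*

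*Proof.* Take $\mathcal M_k$ with $k=sn$, listing the block $H_\emptyset$ first. A cover $b$ gives a dyad through $u(b)$.

Suppose that there is no cover, that $M\succeq0$, and that its leading submatrix $W$ is singular. Then $p^\top H_\emptyset p=0$ for a nonzero vector $p$ supported on the first $n$ coordinates. Each $\iota\ne\emptyset$ is one of four indices whose sequences sum to $h_\emptyset$ for $j<2k$. All the blocks are semidefinite, so $p^\top H_\iota p=0$ and hence $H_\iota p=0$. Lemma 4, with $\rho=n-1$ and $c=0$, gives $W=0$. □

## 4. The Reduction

In Theorem 1 most of $M$ is auxiliary and is not charged to the dimension. With only linear side constraints, every semidefiniteness condition must be paid for in coordinates. Using $M$ itself would lose a factor polynomial in $s$.

Algorithm 1 therefore keeps only a random compression of $M$ and the small submatrices needed for condition (iii). The scalar $\tau$ provides a positive definite solution. Four extra coordinates let us tie the trace to a single entry.

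> **Algorithm 1** Compressed Moments$(A,N)$, where $N\ge6000s^3$
>
> 1. Put $k=sN$, $D=3s^3N$, $\gamma=\lceil\sqrt{7s^3N}\,\rceil$, $c=2\gamma$ and $N_0=s(k+1)+N$.
> 2. Let $B$ be the least power of two with $B\ge10N(3N)^{D+NN_0}$. Draw an $N\times N_0$ matrix $T=(T_1\ T_2)$ with independent uniform entries in $\{1,\dots,B\}$. Here $T_2$ is square. If it is singular, replace it by the identity.
> 3. Put $n=N+6cs^2+4$. Split the coordinates into a main block of size $N$, one short block of size $6cs$ for each $\iota\in I$, and four extra coordinates. Let $o$ be the first coordinate of short block $\emptyset$.
> 4. Put $\Lambda=n\big(N_0B\,2^{(m+1)k}\big)^2$.
> 5. Output the space $\mathcal S$ of symmetric $n\times n$ matrices $W$ for which there are $M\in\mathcal M_k$ and $\tau\in\mathbb R$ such that
>    - the main diagonal block of $W$ is $T(M\oplus\tau I_N)T^\top$,
>    - short diagonal block $\iota$ is the leading $6cs\times6cs$ submatrix of $H_\iota+\tau I$, and
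>    - $\mathrm{tr}(W)=\Lambda W_{oo}$.

All other entries of $W$ are unconstrained. Gaussian elimination removes $M$ and $\tau$ and describes $\mathcal S$ by homogeneous linear equations in $W$ alone. The running time, and the length of all numbers, are polynomial in $N$ and the size of $A$.

## 5. The Rank Gap

We need a single $T$ that nearly preserves the rank of every matrix in a given space. To bound the number of random bits we use three standard facts (Heintz, 1983):

- If a subset of $\mathbb C^d$ is defined by polynomials of degree at most $\Delta$, then the degrees of its irreducible components sum to at most $\Delta^d$.
- Taking the closure of a linear image of an irreducible variety does not increase its degree.
- A proper irreducible subvariety of degree $\delta$ lies in a hypersurface of degree at most $\delta$.

**Lemma 5.** *Let $\mathcal L$ be a linear space of complex symmetric $N_0\times N_0$ matrices, of dimension at most $D$. Let $\gamma$ be a positive integer with $\gamma^2>2D$. Draw the entries of an $N\times N_0$ matrix $T$ independently and uniformly from $\{1,\dots,B\}$, where $B\ge10N(3N)^{D+NN_0}$. Then, with probability at least $9/10$,*
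$$\mathrm{rank}(TMT^\top)\ \ge\ \min(\mathrm{rank}\,M,\,N)-2\gamma\qquad\text{for all } M\in\mathcal L.\tag{3}$$

*Proof.* Fix $r$ with $2\gamma\le r\le N$, and fix $M$ of rank at least $r$. We first show that the complex matrices $T$ with $\mathrm{rank}(TMT^\top)\le r-2\gamma$ form a set of codimension at least $\gamma^2/2$.

View the first $r$ rows of $T$ as vectors in $\mathbb C^{N_0}/\ker M$, on which $M$ defines a nondegenerate form. Their Gram matrix has some rank $r'\le r-2\gamma$. Being symmetric, it has a nonsingular principal submatrix of size $r'$. There are finitely many choices for its index set. Fix one, and fix the rows that it indexes. They span a nondegenerate subspace $F$, and $F^\perp$ is nondegenerate of dimension at least $2\gamma$.

Take $2\gamma$ of the other rows among the first $r$, and project them to $F^\perp$. For unrestricted $T$ these projections are arbitrary. The rank condition makes the Schur complement vanish, so it forces them to be mutually orthogonal. Let $e$ be the dimension of their span, and choose $e$ of them as a basis. Again there are finitely many choices.

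- If $e\le\gamma$, then each of at least $\gamma$ remaining vectors lies in the span of the basis, which has codimension at least $\gamma$. This imposes codimension at least $\gamma^2$.
- If $e>\gamma$, then the $i$-th basis vector is orthogonal to $i-1$ independent earlier ones. This imposes codimension at least $e(e-1)/2\ge\gamma^2/2$.

This proves the codimension bound. Now let $M$ vary, and put
$$V_r=\{(M,T)\in\mathcal L\times\mathbb C^{N\times N_0}:\ \mathrm{rank}(TMT^\top)\le r-2\gamma\}.$$
The open subset of $V_r$ where $\mathrm{rank}\,M\ge r$ has dimension at most $D+NN_0-\gamma^2/2<NN_0$. The same bound holds for every irreducible component of $V_r$ that meets this subset. Such a component therefore projects into a proper subvariety of the space of matrices $T$.

The set $V_r$ is defined by minors, of degree at most $3N$, in at most $D+NN_0$ variables. Apply the three facts and take the union over $r$. Every $T$ that violates (3) is then a zero of one fixed nonzero polynomial of degree at most $N(3N)^{D+NN_0}$. By the Schwartz–Zippel lemma, this event has probability at most $1/10$. □

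We can now prove the main theorem.

**Theorem 2.** *The space $\mathcal S$ produced by Algorithm 1 always contains a positive definite matrix that is computable in polynomial time. If there is a cover, then $\mathcal S$ always contains an integer dyad. If there is none, then with probability at least $4/5$ every nonzero positive semidefinite $W\in\mathcal S$ satisfies*
$$\mathrm{rank}\,W\ \ge\ n-42\,s^{7/2}\sqrt n.$$
*Consequently, unless NP = ZPP, for no fixed $\epsilon>0$ can a polynomial time algorithm distinguish spaces that contain a dyad from spaces whose nonzero positive semidefinite members all have rank at least $n-n^{1/2+\epsilon}$.*

*Proof.* Taking $M=0$ and $\tau=1$ gives the block diagonal matrix $T_2T_2^\top\oplus I\oplus\kappa I_4$, where $\kappa$ is chosen to make the trace $\Lambda$. The size of $\Lambda$ ensures $\kappa>0$, so this member of $\mathcal S$ is positive definite.

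Let $b$ be a cover. Form a vector $v$ with $T_1u(b)$ in the main block and $(q_\iota(b)x(b)^j)_{j<6cs}$ in short block $\iota$. These entries are integers whose squares sum to at most $\Lambda$. By Lagrange's four square theorem, the extra coordinates can be filled with integers so that $\|v\|^2=\Lambda$. Since $v_o=1$, we have $vv^\top\in\mathcal S$, with $M=u(b)u(b)^\top$ and $\tau=0$.

Now suppose that there is no cover. The matrices $M\oplus\tau I_N$ span a complex space of dimension at most $s^2(2k+1)+1\le D$, and $\gamma^2>2D$. The drawn $T_2$ is singular with probability at most $N/B\le1/10$. So, with probability at least $4/5$, the matrix $T$ is left unchanged and satisfies (3) for this space. Assume that this happens.

Let $W\in\mathcal S$ be positive semidefinite with $\mathrm{rank}\,W<N-c$, and let $W'$ be its main block. By (3),
$$\min\big(\mathrm{rank}(M\oplus\tau I_N),\,N\big)\ \le\ \mathrm{rank}\,W'+c\ <\ N.$$
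Thus $\tau=0$ and $\mathrm{rank}\,M\le\mathrm{rank}\,W'+c<N$. Since $W'=T_1MT_1^\top\succeq0$, we also have $n_+(M)\ge\mathrm{rank}\,W'$. Subtracting gives
$$n_-(M)\le c.$$

We apply Lemma 4 with $\rho=N$. Conditions (i) and (ii) hold because each $H_\iota$ is a principal submatrix of $M$. Condition (iii) holds because $\tau=0$ and the short blocks of $W$ are semidefinite. Also $c\le6s^{3/2}\sqrt N$, so $N\ge6000s^3$ gives $12cs\le k$. The lemma yields $W_{oo}=h_\emptyset(0)=0$. Hence $\mathrm{tr}(W)=0$ and $W=0$.

Every nonzero semidefinite member of $\mathcal S$ therefore has rank at least $N-c$, and
$$n-(N-c)=6cs^2+c+4\le7cs^2\le42\,s^{7/2}\sqrt n.$$

For the last statement, choose $N$ polynomial in $s$ with $N^\epsilon\ge42s^{7/2}$. A distinguishing algorithm would place Exact Cover in coRP, and NP $\subseteq$ coRP implies NP = ZPP. □

**Corollary 1.** *Fix $\epsilon>0$. Unless NP = ZPP, the Close to Subspace problem with output rank $R<n-n^{1/2+\epsilon}$ has no polynomial time algorithm. This holds in each of the following cases:*

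*(a) the only example is $(I,+1)$, and the side constraints are homogeneous equations;*

*(b) all examples are positive, and the only side constraint is $\mathrm{tr}(W)=1$.*

*Proof.* Describe $\mathcal S$ by equations $\mathrm{tr}(WC)=0$, with each symmetric $C$ scaled to spectral norm at most one. For (a), use these as the side constraints. For (b), use the instances $(I+C)/2$ and $(I-C)/2$. A matrix of trace one fits both exactly when $\mathrm{tr}(WC)=0$.

In both cases, a cover gives the consistent projection $vv^\top/\|v\|^2$, and every consistent matrix is a nonzero member of $\mathcal S$. Running the supposed algorithm for its allotted time and checking its output would distinguish the two cases of Theorem 2. □

For randomized algorithms with bounded error, the same conclusions hold unless NP $\subseteq$ BPP.

**Tightness of the Gap:** Add $\mathrm{tr}(W)=1$ to an independent set of equations for $\mathcal S$, and repeat equations until there are $K=n(n+1)/2$. Then $\sqrt{2K}\le n+\frac12$, so $\sqrt{2K}-K^{1/4+\epsilon}<n-n^{1/2+\epsilon}$ for large $n$. Unless NP = ZPP, one therefore cannot find a semidefinite solution of rank at most $\sqrt{2K}-K^{1/4+\epsilon}$ in polynomial time, even under a rank one promise. In the other direction, the Barvinok–Pataki argument lowers any given solution to rank at most $\sqrt{2K}$. It uses at most $n$ linear solves and eigenvalue computations, in exact arithmetic.

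**Time Complexity:** The parameter $N$ need not be polynomial. With $N=2^{\lceil m^{0.9}\rceil}$, the rank deficiency in Theorem 2 is at most $\sqrt n\log^8n$ for large $m$. The randomized exponential time hypothesis implies that Exact Cover needs time $2^{\Omega(m)}$ (by sparsification; Impagliazzo et al., 2001). Under that hypothesis, rank below $n-\sqrt n\log^8n$ is unattainable in polynomial time.

**Inexact Constraints:** Exactness matters. If semidefinite constraint matrices need only be matched up to constant factors, then random projection gives rank $O(\log K)$ (So et al., 2008). Thus part (b) of the corollary depends on the exact threshold. Part (a) holds for every positive output threshold, provided that the side constraints are obeyed exactly.

**Diagonal Case:** For diagonal matrices, ratio $n/C$ is achievable for every constant $C$. One solves a linear program for each support of size at most $C$, and returns any solution if all of these fail. So Theorem 2 has no analogue for disjunctions, although their mistake bounds match those for subspaces.

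## 6. Matrices without Positivity

Lemma 3 depends on nonnegative masses. For arbitrary matrices the masses may cancel, so we need another encoding. We use a graph in which every component has at most one cycle. In such a graph, any two circulations on a component are proportional, whatever their signs.

**Theorem 3.** *For every fixed $\epsilon>0$ there is a randomized polynomial time reduction from Exact Cover to systems of rational linear equations in an $n\times n$ matrix, with the following properties. If there is a cover, then the system always has a rational solution of rank at most $n^\epsilon$. If there is none, then with probability at least $9/10$ every complex solution has rank at least $n-n^{1/2+\epsilon}$.*

*Proof.* For $\beta\in\{0,1\}$ put $\sigma_\beta=3\beta$, $\omega_\beta=6+3\beta$ and
$$\phi_\beta(z)=\sigma_\beta+\frac1{z-\omega_\beta}.$$
The closed unit discs around $0,3,6,9$ are disjoint, and $\phi_\beta$ maps the exterior of the disc at $\omega_\beta$ onto the interior of the disc at $\sigma_\beta$. By the ping-pong lemma, $\phi_0$ and $\phi_1$ freely generate a free group. The stabilizer in this group of any point of the Riemann sphere is conjugate to a group of affine maps. It is thus both solvable and free, so it is trivial or infinite cyclic.

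*The equations.* Let $k=(m+5)n$. For $0\le i\le m$, for $a\in\{1,\dots,m\}$ read cyclically, and for $\beta\in\{0,1\}$, introduce an unknown functional $\ell_{i,a,\beta}$ on the span of $t^{-2k},\dots,t^{2k}$. Impose
$$\sum_\beta\ell_{i,a,\beta}\big((\sigma_\beta+1/t)^j\big)=\sum_\beta\ell_{i,a-1,\beta}\big((\omega_\beta+t)^j\big)\qquad(0\le j\le k),\tag{4}$$
$$\ell_{a,a,1}=\ell_{0,a,1},\qquad\ell_{a,a,0}=0,\qquad\sum_{i\ge1}A_{ei}\,\ell_{i,a,\beta}=\ell_{0,a,\beta},\tag{5}$$
$$\ell_{0,1,0}(1)+\ell_{0,1,1}(1)=1.\tag{6}$$
Let $M$ be the direct sum of the $2m(m+1)$ Hankel matrices $(\ell_{i,a,\beta}(t^{j+j'}))_{|j|,|j'|\le k}$.

*A cover gives small rank.* Both maps send $[-1,4]$ into itself, so $\phi_{b_1}\circ\dots\circ\phi_{b_m}$ has a fixed point there. This gives a cyclic sequence $z_a=\phi_{b_a}(z_{a+1})$ in a field of degree at most two over $\mathbb Q$. Put $t_a=z_{a+1}-\omega_{b_a}\ne0$ and $b_0=1$. Define $\ell_{i,a,\beta}(f)=b_if(t_a)$ if $\beta=b_a$, and $\ell_{i,a,\beta}=0$ otherwise.

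Both sides of (4) equal $b_iz_a^j$, and (5) and (6) hold. Averaging with the Galois conjugate solution gives a rational $M$ of rank at most $2m(m+1)$.

*Small rank gives a cover.* Suppose that a complex solution has $\mathrm{rank}\,M\le n$. In each block, columns $0,\dots,n$ are dependent. Removing a power of $t$ from the resulting polynomial gives a recurrence that can be run in both directions. So each functional agrees, on the exponents $|j|\le k-n$, with a functional of order at most $n$ whose nodes are nonzero.

Replace each functional by this one. The two sides of (4) are now sequences of order at most $2n$, and each equation in (5) involves total order at most $(m+1)n$. Since $k-n=(m+4)n$, these equations hold for all $j\ge0$. They therefore hold for the masses at each point. By the chain rule, the substitutions in (4) move a node $\theta$ to $\sigma_\beta+1/\theta$ or to $\omega_\beta+\theta$, and they preserve its mass.

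Define a directed graph with vertices $(a,z)$, where $z\in\mathbb C\cup\{\infty\}$. For each $a$, $\beta$ and $\theta\in\mathbb C\cup\{\infty\}$, it has an edge of *layer* $a$ and *type* $\beta$,
$$(a,\ \sigma_\beta+1/\theta)\ \longrightarrow\ (a+1,\ \omega_\beta+\theta).$$
Let $\mu_i$ assign to this edge the mass of $\ell_{i,a,\beta}$ at $\theta$, taken to be zero at $0$ and $\infty$. By (4), each $\mu_i$ is a finitely supported circulation: inflow equals outflow at every vertex.

Each vertex has one incoming and one outgoing edge of each type, and following an edge of type $\beta$ applies $\phi_\beta^{-1}$. Hence the graph covers a bouquet of two circles, and its fundamental group at $(a,z)$ embeds in the stabilizer of $z$. The finitely supported circulations on any one component thus form a space of dimension at most one.

By (6), there is a component on which $\mu_0$ has a nonzero sum over layer 1. By conservation, it has the same sum over every layer. On this component $\mu_i=b_i\mu_0$ for some scalars $b_i$. For each $i\ge1$, choose an edge of layer $i$ in the component with $\mu_0\ne0$. The first two equations of (5) show that $b_i$ equals the type of this edge. The third then gives $Ab=\mathbf 1$, so $b$ is a cover.

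*Compression.* The matrices $M$ lie in a linear space of dimension $2m(m+1)(4k+1)=O(m^3n)$. Draw $T$ as in Lemma 5, with $N=n$ and $\gamma=O(m^{3/2}\sqrt n)$. Output equations for the affine set of all $TMT^\top$ with $M$ satisfying (4)–(6).

A cover gives a rational solution of rank at most $2m(m+1)$. Without a cover, every such $M$ has rank above $n$, so (3) gives rank at least $n-2\gamma$ for every complex solution. Taking $n$ to be a sufficiently large polynomial in $m$ finishes the proof. □

## 7. Conclusion

Under exact linear side constraints, and unless NP = ZPP, an efficient learner that outputs a consistent semidefinite matrix needs almost full rank in the worst case. The promise that a single direction explains the data does not improve even the leading constant of the general rank bound. In this setting, little is lost by keeping a full rank parameter as Symmetric Matrix Winnow does.

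Three questions remain. We have not shown that the exponent $1/2$ in the lower order term is best possible. An explicit matrix $T$ for Lemma 5 would make our reductions deterministic. Finally, we do not know whether the promised rank $n^\epsilon$ in Theorem 3 can be lowered to one.
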